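\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Cd}[1]{\mathsf{C}_{#1}}
\newcommand{\Dm}[1]{\mathsf{D}_{#1}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Rs}{R_{\mathrm{sym}}}

\begin{document}

\title{\textbf{Dihedral Sections and the Moment Order of\\ Symmetry Detection over Finite Groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At high noise, the cost of finding the symmetry of a signal from randomly transformed copies is set by the order of the invariant moments that reveal it. Sharon and Xu showed that this order is two for cyclic shifts, but can be as large as the period of the signal once reflections are allowed. We ask which property of the group causes the difference. For a finite group $G$, let $\Rs(G)$ be the least order at which exact invariant moments determine the stabilizer, up to conjugacy, of every signal in every real orthogonal representation.

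We prove that $\nu(G)\le \Rs(G)\le\max\{\nu(G),5\sqrt{|G|}\}$, where $\nu(G)$ is the largest $n$ such that the dihedral group of order $2n$ is a quotient of a subgroup of $G$. Thus, above a square-root threshold, dihedral sections determine the moment order exactly. Groups of odd order show that the threshold is optimal up to a constant factor. We also prove that $\Rs(G)$ is at most twice the order of the commutator subgroup, that two moments suffice exactly when all subgroups are normal, and that $\Rs(G)\le 2+(2^c-2)r$ if $G$ is nilpotent of class $c$ and its commutator subgroup has rank $r$.
\end{abstract}

\section{Introduction}

The symmetry of a signal is a much coarser piece of information than the signal itself, so one may hope to learn it from much less data. This matters in applications such as cryo-electron microscopy, where a symmetry group is chosen before reconstruction begins. A standard setting for such questions is \emph{multi-reference alignment (MRA)} over a group $G$, in which each observation is an unknown signal, moved by a random element of $G$ and corrupted by Gaussian noise~\cite{bandeira,perry}. When the noise level $\sigma$ is large, a feature that first becomes visible in the invariant moments of order $R$ costs about $\sigma^{2R}$ observations.

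For recovering the whole orbit of a signal, the required order is a classical subject. Noether~\cite{noether} proved that invariants of degree at most $|G|$ suffice. Her bound was improved for noncyclic groups in~\cite{schmid,cziszter,hmp}. For instance, degree $|G|^{39/40}$ suffices for simple groups of Lie type~\cite{hmp}. Degree bounds for separating all orbits appear in~\cite{kohls,domokos}, and bounds for generic orbits in~\cite{blumsmith}. Every bound for separating all orbits also applies to symmetry detection, but no such bound can fall below the largest order of an element of $G$. The sets of signals with a prescribed symmetry have been described through invariants in~\cite{sartori,azzi}. The work closest to ours is that of Sharon and Xu~\cite{sharonxu}, who formulated symmetry detection in terms of moments and solved it for two permutation actions on $\R^d$. Under cyclic shifts, order two suffices. Under shifts and reflections, order $d/m$ is necessary and sufficient to decide, for all signals of period $d/m\ge3$, whether there is a mirror axis. Their hardest signals are single sinusoids.

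These two cases leave open what makes a group hard. To study this, we let $\Rs(G)$ be the order needed for a finite group $G$, in the worst case over all signals and all real orthogonal representations.

Our first results explain the \textbf{cyclic case}. The size of the group can be replaced by the size of its commutator subgroup $G'$: we always have $\Rs(G)\le2|G'|$. For nilpotent groups, there is a bound that depends only on the class of $G$ and the rank of $G'$. For example, four moments detect every symmetry under the group of time--frequency shifts of $\C^n$, although orbit recovery for this group needs at least $n$.

Our main result shows that the \textbf{dihedral case} is the only source of large moment orders. Write $\nu(G)$ for the largest $n$ such that the dihedral group $\Dm{n}$ of order $2n$ is a quotient of a subgroup of $G$. Theorem~\ref{thm:main} states that for every nontrivial finite group,
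\[
\text{either}\qquad \Rs(G)\le5\sqrt{|G|}\qquad\text{or}\qquad \Rs(G)=\nu(G).
\]
The proof is geometric and uses no structure theory of finite groups. Two orbits that share many moments satisfy the same equations of low degree, and this forces them onto a common algebraic curve. The curve has so many automorphisms that its components must be trigonometric curves. On such a curve, the symmetry can change only at a mirror point.

The \textbf{main contributions}, summarized in Table~\ref{tab:summary}, are the following.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item \emph{An exact formula above the square root.} We determine $\Rs(G)$ whenever it exceeds $5\sqrt{|G|}$, and we show that the constant $5$ cannot be replaced by any number below $1/\sqrt3$.
\item \emph{The form of the hardest signals.} In that range, every pair of signals that attains the worst case consists, up to the group action, of two phases of one sinusoid added to a common vector.
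\item \emph{Bounds with no analogue in orbit recovery.} We prove the commutator and nilpotent bounds, give infinite families that attain them, and characterize the groups for which two moments suffice.
\end{itemize}

\begin{table}[htbp]
\centering
\begin{tabularx}{\textwidth}{@{}llX@{}}
\toprule
Finite group $G$ & $\Rs(G)$ & Comments\\
\midrule
All subgroups normal & $\le2$ & Fails for every other group (Prop.~\ref{prop:dedekind}).\\
Arbitrary & $\le2|G'|$ & Equality for $\Dm{n}$, $n$ even (Thm.~\ref{thm:commutator}).\\
Nilpotent of class $c$, $G'$ of rank $r$ & $\le2+(2^c-2)r$ & Optimal if $r=1$ or $c=2$ (Thm.~\ref{thm:nilpotent}).\\
$\nu(G)\ge5\sqrt{|G|}$ & $=\nu(G)$ & Exact value (Thm.~\ref{thm:main}).\\
$\nu(G)<5\sqrt{|G|}$ & $\le5\sqrt{|G|}$ & Some groups of odd order need $\sqrt{|G|/3}$ (Prop.~\ref{prop:lower}).\\
\bottomrule
\end{tabularx}
\caption{The moment order of symmetry detection, in the worst case over signals and representations.}
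\label{tab:summary}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:problem} defines $\Rs(G)$ and gives its statistical meaning. Section~\ref{sec:tools} contains two basic tools and the lower bounds. Section~\ref{sec:abelian} treats groups that are close to abelian, Section~\ref{sec:general} treats arbitrary finite groups, and Section~\ref{sec:outlook} lists what remains open. The longer proofs are in the appendices.

\paragraph{Notations.}
Throughout, $G$ is a nontrivial finite group. We write $\Cd{n}$ for the cyclic group of order $n$, and $\Dm{n}$ for the dihedral group of order $2n$, with $\Dm{1}\cong\Cd{2}$. A \emph{section} of $G$ is a quotient of a subgroup, and $\nu(G)=0$ if $G$ has no dihedral section, that is, if $|G|$ is odd. The \emph{rank} of a finite group is the least $r$ such that each of its subgroups can be generated by $r$ elements. Polynomials on $\R^d$ may have complex coefficients. The group of $n$-th roots of unity is $\mu_n$.

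\section{Problem formulation}\label{sec:problem}

\subsection{Multi-reference alignment over a finite group}

Let $G$ act orthogonally on $\R^d$, and let $x\in\R^d$ be unknown. We observe
\begin{equation}\label{eq:model}
g_jx+\varepsilon_j,\qquad j=1,2,\ldots,
\end{equation}
where the $g_j$ are drawn from an unknown distribution on $G$, the $\varepsilon_j$ are $\mathcal N(0,\sigma^2I_d)$ with $\sigma$ known, and all these variables are independent. Following~\cite{sharonxu}, the target is the \emph{symmetry class} of $x$, namely the conjugacy class of the stabilizer $\Sym(x)=\{g\in G:gx=x\}$. The invariant moment of order $r$ is
\[
M_r(x)=\frac1{|G|}\sum_{g\in G}(gx)^{\otimes r}.
\]
We say that $x$ and $y$ \emph{agree below order $R$} if $M_r(x)=M_r(y)$ for $1\le r<R$. Equivalently, every $G$-invariant polynomial of degree less than $R$ takes the same value at $x$ and $y$.

\subsection{The symmetry order of a group}

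\begin{definition}[Confusable pairs and symmetry order]
Two signals are \textbf{$R$-confusable} if they agree below order $R$ and have different symmetry classes. The \textbf{symmetry order} $\Rs(G)$ is the largest $R$ such that some orthogonal representation of $G$ contains an $R$-confusable pair.
\end{definition}

Thus $\Rs(G)$ is the least $R\ge1$ for which $M_1,\ldots,M_R$ always determine the symmetry class. Noether's bound gives $\Rs(G)\le|G|$.

\begin{proposition}[Sample complexity]\label{prop:samples}
Fix a finite union of orbits $\cX\subset\R^d$ that contains at least two symmetry classes. As $\sigma\to\infty$, the minimax number of observations~\eqref{eq:model} needed to find the symmetry class of $x\in\cX$, with error probability at most $\eta\le1/16$, is $\Theta(\sigma^{2R}\log(1/\eta))$ for some $R\le\Rs(G)$. The implied constants depend on the action and on $\cX$. For some representation and some union of two orbits, $R=\Rs(G)$.
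\end{proposition}

\begin{proof}
By~\cite[Theorem 6]{sharonxu}, this rate holds on a bounded signal class, with $R$ the least order that separates its symmetry classes, provided that the moment vectors of different classes are a positive distance apart. Here there are only finitely many moment vectors, so the proviso holds. For the last claim, take the orbits of an $\Rs(G)$-confusable pair.
\end{proof}

\section{Moments, equations, and sections}\label{sec:tools}

Our upper bounds rest on the following observation, which is standard in the truncated moment problem~\cite{curto}.

\begin{lemma}[Shared equations]\label{lem:equations}
If $x$ and $y$ agree below order $2k+1$, then a polynomial of degree at most $k$ vanishes on $Gx$ if and only if it vanishes on $Gy$.
\end{lemma}

\begin{proof}
For such a polynomial $f$, the function $\sum_g|f(gz)|^2$ is an invariant polynomial of degree at most $2k$ on $\R^d$. It is zero at $z$ exactly when $f$ vanishes on $Gz$.
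\end{proof}

Lower bounds pass from a section to the whole group by induction of representations, as they do for Noether numbers~\cite{schmid,kohls}.

\begin{lemma}[Sections]\label{lem:sections}
Suppose that an orthogonal representation $V$ of a section $L/K$ of $G$ contains two nonzero signals that agree below order $R$ and have stabilizers of different sizes. Then $\Rs(G)\ge R$.
\end{lemma}

\begin{proof}
View $V$ as a representation of $L$, and embed it in the induced representation $\bigoplus_{gL\in G/L}gV$. The stabilizer in $G$ of a nonzero vector of $V$ lies in $L$, so the two stabilizers still have different sizes. Every $G$-invariant polynomial restricts to an $L$-invariant polynomial on $V$, so the signals still agree below order $R$.
\end{proof}

Part (i) of the next proposition is the sinusoid example of~\cite[Theorem 17]{sharonxu}, transported by Lemma~\ref{lem:sections}. Part (ii) is a threefold version of that example. The group $E_n$ is isomorphic to the group of translations and threefold rotations of a periodic $n\times n$ hexagonal grid.

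\begin{proposition}[Lower bounds]\label{prop:lower}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item For every $G$, we have $\Rs(G)\ge\nu(G)$.
\item For $n\ge2$, let $E_n$ be the group of order $3n^2$ that acts on $\C^3\cong\R^6$ and is generated by the cyclic shift of coordinates and the diagonal matrices with entries in $\mu_n$ and determinant one. Then $\Rs(E_n)\ge n=\sqrt{|E_n|/3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\Dm{n}$ act on $\C\cong\R^2$, and take $x=1$ and $y=e^{\mathrm i\pi/(2n)}$. A polynomial of degree less than $n$ that is invariant under $\mu_n$ is a polynomial in $|z|^2$. The two stabilizers have sizes $2$ and $1$, so Lemma~\ref{lem:sections} applies.

(ii) Take $x=(1,1,1)$ and $y=(\xi,\bar\xi,1)$ with $\xi=e^{\mathrm i\pi/n}$. A monomial $z^\alpha\bar z^\beta$ is invariant under the diagonal subgroup exactly when the three numbers $\alpha_i-\beta_i$ are congruent modulo $n$. If its degree is less than $n$, these numbers are equal, and the monomial takes the value $1$ at both $x$ and $y$. The shift fixes $x$. The stabilizer of $y$ is trivial, because its coordinates are nonzero and $y_1/y_3\notin\mu_n$.
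\end{proof}

\section{Symmetry detection in nearly abelian groups}\label{sec:abelian}

\subsection{Second moments and the commutator subgroup}

We first identify the groups that behave like the cyclic group. Groups in which all subgroups are normal are called Dedekind groups. They include the abelian groups and the quaternion group. The proofs for this section are in Appendix~\ref{app:abelian}.

\begin{proposition}[When two moments suffice]\label{prop:dedekind}
We have $\Rs(G)\le2$ if and only if every subgroup of $G$ is normal.
\end{proposition}

The next result is the counterpart of Noether's bound for symmetry detection.

\begin{theorem}[Commutator bound]\label{thm:commutator}
For every finite group, $\Rs(G)\le2|G'|$. Equality holds for $G=\Dm{2m}$, where $|G'|=m$, for every $m\ge1$.
\end{theorem}

One formula therefore gives order two for $\Cd{d}$ and order $d$ for $\Dm{d}$ with $d$ even, in all representations.

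\subsection{Nilpotent groups}

A large commutator subgroup need not make detection hard.

\begin{theorem}[Nilpotent bound]\label{thm:nilpotent}
If $G$ is a finite nilpotent group of class $c\ge2$ and $G'$ has rank $r$, then
\[
\Rs(G)\le2+(2^c-2)r.
\]
There are groups that attain this bound for $r=1$ and every $c\ge2$, and for $c=2$ and every $r\ge1$.
\end{theorem}

The proof climbs the upper central series by repeatedly replacing a vector $v$ with $vv^*$. This step is analogous to Weyl differencing. Its class-two case is close in spirit to the use of fourth moments for quantum stabilizer states~\cite{gross}.

\begin{corollary}[Time--frequency shifts]\label{cor:heisenberg}
Let $n\ge4$, and let $G$ be the Heisenberg group of order $n^3$ generated by the cyclic shifts and modulations of $\C^n$. Then $\Rs(G)=4$, whereas moments of order less than $n$ do not separate the orbits in $\C^n$.
\end{corollary}

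\section{Symmetry detection in arbitrary finite groups}\label{sec:general}

\subsection{Orbits with common equations lie on a curve}

By a \emph{curve} we mean a nonempty reduced algebraic subset of $\C^d$ all of whose irreducible components have dimension one. Its degree is that of its projective closure.

\begin{proposition}[An invariant curve]\label{prop:curve}
Let $X\ne Y$ be $G$-orbits in $\R^d$ on which the same polynomials of degree at most $k$ vanish. Put $N=\min\{|X|,|Y|\}$, and assume that $k+1\ge\frac72\sqrt N$. Then $X\cup Y$ lies in the smooth locus of a curve $\cC\subset\C^d$ with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item The curve is invariant under $G$ and under complex conjugation, and $\sum_iz_i^2$ is constant on it.
\item The group $G$ permutes its irreducible components transitively.
\item Its degree $e$ satisfies $8e\le k$ and $\frac{13}{16}\,e\,(k+1)\le N$.
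\end{enumerate}
\end{proposition}

The principle that a finite set with a slowly growing Hilbert function has a curve in its base locus is due to Davis~\cite{davis} in the plane, and to Bigatti, Geramita, and Migliore~\cite{bgm} in general. Appendix~\ref{app:curve} adapts their argument to orbits, starting from the theorems of Macaulay and Gotzmann. The dimension $d$ does not enter the bounds.

\subsection{The structure of confusable pairs}

Each component of $\cC$ contains many points of an orbit, and hence has many automorphisms. Together with the real structure, this determines its shape. The proof of the next theorem is in Appendix~\ref{app:structure}.

\begin{theorem}[Confusable pairs lie on trigonometric curves]\label{thm:structure}
Let $x,y\in\R^d$ be $R$-confusable, with $R\ge7\sqrt{\min\{|Gx|,|Gy|\}}$. Then $R\le\nu(G)$.

Moreover, after possibly interchanging $x$ and $y$ and moving each within its orbit, there are integers $n,b\ge1$ with $bR\le\frac{16}{13}n$, a subgroup $L\le G$ containing both stabilizers, and a map
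\begin{equation}\label{eq:laurent}
\gamma(w)=\sum_{a=-b}^{b}v_aw^a,\qquad v_a\in\C^d,\quad v_{-a}=\overline{v_a},\quad v_b\ne0,
\end{equation}
such that:
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item $x=\gamma(1)$ and $y=\gamma(e^{\mathrm i\phi})$ for some real $\phi$;
\item there is a homomorphism $\pi$ from $L$ onto the group $\{w\mapsto\zeta w^{\pm1}:\zeta\in\mu_n\}\cong\Dm{n}$ with $g\,\gamma(w)=\gamma(\pi(g)w)$ for all $g\in L$ and $w\ne0$.
\end{enumerate}
\end{theorem}

\subsection{The exact order above the square root}

\begin{theorem}[Dihedral sections determine large symmetry orders]\label{thm:main}
For every nontrivial finite group,
\[
\nu(G)\ \le\ \Rs(G)\ \le\ \max\bigl\{\nu(G),\,5\sqrt{|G|}\bigr\}.
\]
In particular, $\Rs(G)=\nu(G)$ whenever either number exceeds $5\sqrt{|G|}$. The upper bound is false if $5$ is replaced by a constant smaller than $1/\sqrt3$.
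\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}(i). Let $x,y$ be $R$-confusable with $R>5\sqrt{|G|}$. At least one of the two stabilizers is nontrivial, so one orbit has at most $|G|/2$ points. Since $7/\sqrt2<5$, Theorem~\ref{thm:structure} gives $R\le\nu(G)$. For odd $n\ge3$, the group $E_n$ has $\nu(E_n)=0$, so the last claim follows from Proposition~\ref{prop:lower}(ii).
\end{proof}

\begin{remark}[The hardest signals are sinusoids]
If $R>\frac8{13}\nu(G)$ in Theorem~\ref{thm:structure}, then $b=1$, because $n\le\nu(G)$. In that case
\[
x=v_0+2\,\mathrm{Re}(v_1),\qquad y=v_0+2\,\mathrm{Re}(e^{\mathrm i\phi}v_1).
\]
This applies to every $\Rs(G)$-confusable pair when $\Rs(G)>5\sqrt{|G|}$. In this range, the construction of~\cite{sharonxu} thus describes the extremal pairs of all groups and all representations.
\end{remark}

\begin{corollary}[Examples]\label{cor:examples}
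\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item If $|G|$ is odd, or if $G$ has no nontrivial cyclic normal subgroup, then $\Rs(G)\le5\sqrt{|G|}$. This covers all nonabelian finite simple groups.
\item Let $p$ be an odd prime, let $q\mid p-1$, and let $G$ be the group of maps $t\mapsto at+s$ of $\mathbb Z/p\mathbb Z$ with $a^q=1$. If $q$ is even and $q\le p/25$, then $\Rs(G)=p$. If $q$ is odd, then $\Rs(G)\le5\sqrt{pq}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If $|G|$ is odd, then $\nu(G)=0$. For the second case, Lucchini's theorem~\cite[Theorem 2.20]{isaacs} states that a proper cyclic subgroup $A$ containing no nontrivial normal subgroup of $G$ satisfies $|A|<|G:A|$. Hence all elements have order less than $\sqrt{|G|}$, and so $\nu(G)<\sqrt{|G|}$.

(ii) The nonabelian sections of $G$ are the groups of the same form with $q$ replaced by a divisor greater than one. So $\nu(G)=p$ for even $q$, while $\nu(G)=0$ for odd $q$.
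\end{proof}

In (ii), orbit recovery needs order at least $p$ for every $q$. For fixed $q$ and large $p$, the parity of $q$ decides whether symmetry detection needs order $p$ as well, or only $O(\sqrt p)$.

\section{Outlook: Below the square root}\label{sec:outlook}

Our results concern finite groups and fully observed signals, and they do not determine $\Rs(G)$ for all groups. Two questions remain open. First, Theorems~\ref{thm:commutator} and~\ref{thm:main} suggest that the threshold $5\sqrt{|G|}$ might be replaced by a constant multiple of $\sqrt{|G'|}$. Second, the confusable pair for $E_n$ lies on a two-dimensional torus with a threefold rotation, just as the dihedral pair lies on a circle with a reflection. It is natural to ask whether such crystallographic sections, in all dimensions, determine $\Rs(G)$ up to a factor $|G|^{o(1)}$. Our method would need a higher-dimensional version of Theorem~\ref{thm:structure} to decide this.

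\begin{thebibliography}{99}
\small

\bibitem{azzi} P.~Azzi, R.~Desmorat, J.~Grivaux, and B.~Kolev. On the isotropy stratification of a real representation of a compact Lie group. arXiv:2301.08599, 2023.

\bibitem{bandeira} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.}, 66:236--319, 2023.

\bibitem{bgm} A.~Bigatti, A.~V. Geramita, and J.~C. Migliore. Geometric consequences of extremal behavior in a theorem of Macaulay. \emph{Trans. Amer. Math. Soc.}, 346:203--235, 1994.

\bibitem{blumsmith} B.~Blum-Smith, S.~Crane, K.~Guzman, A.~Menenses, and M.~Song-Hurewitz. Geometry of numbers and degree bounds for rational invariants. arXiv:2604.18876, 2026.

\bibitem{curto} R.~E. Curto and L.~A. Fialkow. Solution of the truncated complex moment problem for flat data. \emph{Mem. Amer. Math. Soc.}, 119(568), 1996.

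\bibitem{cziszter} K.~Cziszter and M.~Domokos. Groups with large Noether bound. \emph{Ann. Inst. Fourier}, 64:909--944, 2014.

\bibitem{davis} E.~D. Davis. Complete intersections of codimension 2 in $\mathbb P^r$: the Bezout--Jacobi--Segre theorem revisited. \emph{Rend. Sem. Mat. Univ. Politec. Torino}, 43:333--353, 1985.

\bibitem{domokos} M.~Domokos and B.~Schefler. Separating versus ordinary Noether numbers. arXiv:2511.17719, 2025.

\bibitem{gross} D.~Gross, S.~Nezami, and M.~Walter. Schur--Weyl duality for the Clifford group with applications: property testing, a robust Hudson theorem, and de Finetti representations. \emph{Comm. Math. Phys.}, 385:1325--1393, 2021.

\bibitem{hmp} P.~Heged\H{u}s, A.~Mar\'oti, and L.~Pyber. Finite groups with large Noether number are almost cyclic. \emph{Ann. Inst. Fourier}, 69, 2019. arXiv:1706.08290.

\bibitem{isaacs} I.~M. Isaacs. \emph{Finite Group Theory}. American Mathematical Society, 2008.

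\bibitem{kohls} M.~Kohls and H.~Kraft. Degree bounds for separating invariants. \emph{Math. Res. Lett.}, 17, 2010. arXiv:1001.5216.

\bibitem{migliore} J.~C. Migliore. The geometry of Hilbert functions. arXiv:math/0502145, 2005.

\bibitem{noether} E.~Noether. Der Endlichkeitssatz der Invarianten endlicher Gruppen. \emph{Math. Ann.}, 77:89--92, 1916.

\bibitem{perry} A.~Perry, J.~Weed, A.~S. Bandeira, P.~Rigollet, and A.~Singer. The sample complexity of multireference alignment. \emph{SIAM J. Math. Data Sci.}, 1:497--517, 2019.

\bibitem{sartori} G.~Sartori and G.~Valente. Tools in the orbit space approach to the study of invariant functions: rational parametrization of strata. arXiv:math-ph/0301020, 2003.

\bibitem{schmid} B.~J. Schmid. Finite groups and invariant theory. In \emph{Topics in Invariant Theory}, Lecture Notes in Math. 1478, pages 35--66. Springer, 1991.

\bibitem{sharonxu} N.~Sharon and S.~Xu. Distribution-free symmetry detection in multi-reference alignment at low SNR. arXiv:2611.11872, 2026.

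\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:abelian}}\label{app:abelian}

\subsection{Proof of Proposition~\ref{prop:dedekind}}

\begin{proof}
Suppose that all subgroups are normal, and let $x,y$ agree below order $3$. Every $h\in\Sym(x)$ fixes all of $Gx$. By Lemma~\ref{lem:equations}, the linear equations $hz=z$ also hold at $y$. Hence $\Sym(x)\le\Sym(y)$, and equality follows by interchanging $x$ and $y$.

Conversely, let $H$ be a subgroup that is not normal. Then $H$ acts nontrivially on the permutation representation $\R[G/H]$, and hence on some irreducible real subrepresentation $W$. Let $x$ be the orthogonal projection to $W$ of the basis vector of the coset $H$. It is fixed by $H$. It is nonzero, because the translates of that basis vector span $\R[G/H]$. Choose $y\in W$ with $\|y\|=\|x\|$, outside the finitely many proper subspaces of $W$ that are fixed spaces of group elements. Then $\Sym(y)$ is the kernel of the action on $W$, which is strictly smaller than $\Sym(x)$.

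Both first moments vanish, since $W$ is irreducible and nontrivial. Both second moments are symmetric operators on $W$ that commute with $G$, so they are scalar, and their traces are equal. Thus $x,y$ are $3$-confusable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:commutator}}

\begin{proof}
Put $m=|G'|$, and let $x,y$ agree below order $2m+1$. By Lemma~\ref{lem:equations}, their orbits have the same equations of degree at most $m$. Let $K=G'\,\Sym(y)$, which is a normal subgroup of $G$.

\emph{Step 1 (the stabilizer of $x$ lies in $K$).}
Let $h\in\Sym(x)$. Its conjugates $h_1,\ldots,h_s$ lie in $hG'$, so $s\le m$. Each point of $Gx$ is fixed by some $h_i$. Hence the polynomial
\[
\prod_{i=1}^s\langle z-h_iz,\;y-h_iy\rangle
\]
vanishes on $Gx$, and therefore at $z=y$. So some $h_i$ fixes $y$, and $h\in K$. As $K$ is normal, it contains the stabilizer of every point of $Gx$.

\emph{Step 2 (selecting a conjugate).}
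The set $\Omega=Ky=G'y$ has at most $m$ points. Put
\[
f(z)=\prod_{\omega\in\Omega\setminus\{y\}}\langle z,\;y-\omega\rangle .
\]
Since $\langle y,y-\omega\rangle=\frac12\|y-\omega\|^2$, we have $f(y)>0$. Hence $f(x')\ne0$ for some $x'\in Gx$. Let $h\in\Sym(x')$. By Step~1, $hy\in\Omega$. By orthogonality, $\langle x',y-hy\rangle=0$. As $f(x')\ne0$, this forces $hy=y$.

Thus a conjugate of $\Sym(x)$ lies in $\Sym(y)$. The same holds with $x$ and $y$ interchanged, so the two subgroups are conjugate. Equality for $\Dm{2m}$ follows from Proposition~\ref{prop:lower}(i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nilpotent}}

\begin{proof}
Put $k=1+(2^{c-1}-1)r$, and let $x,y$ agree below order $2k+1$. We show that their stabilizers are conjugate, which gives $\Rs(G)\le2k$. Let $1=Z_0<Z_1<\cdots<Z_c=G$ be the upper central series, so that $G'\le Z_{c-1}$.

\emph{Step 1 (a tower of equivariant maps).}
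We construct unitary representations $V_i$ on which $Z_i$ acts trivially, and equivariant polynomial maps $\Phi_i:\R^d\to V_i$ of degree at most $2^i$. Start with $V_0=\C^d$ and $\Phi_0(z)=z$. Since $Z_{i+1}/Z_i$ is central in $G/Z_i$, the space $V_i$ is an orthogonal sum of $G$-invariant subspaces $V_{i,\lambda}$ on which $Z_{i+1}$ acts by scalars. Write $\Phi_{i,\lambda}$ for the components of $\Phi_i$, and set
\[
V_{i+1}=\bigoplus_\lambda\mathrm{End}(V_{i,\lambda}),\qquad
\Phi_{i+1}(z)=\bigl(\Phi_{i,\lambda}(z)\,\Phi_{i,\lambda}(z)^*\bigr)_\lambda ,
\]
with $G$ acting by conjugation.

\emph{Step 2 (choosing few components).}
Fix a prime $p$. Let $P$ be the Sylow $p$-subgroup of $G$, and let $Q_i$ be the stabilizer of $\Phi_i(x)$ in $P$. Then $Q_0\le Q_1\le\cdots$, and $Q_0$ is the Sylow $p$-subgroup of $\Sym(x)$. The subgroup $Q_{c-1}$ of $P$ contains $P\cap G'$, so it is normal in $G$.

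The group $Q_{i+1}$ acts on each nonzero vector $\Phi_{i,\lambda}(x)$ by a character $\theta_{i,\lambda}$, and the common kernel of these characters is $Q_i$. Their restrictions therefore generate the character group of
\[
B_i=(Q_{i+1}\cap G')/(Q_i\cap G'),
\]
which is an abelian $p$-group with at most $r$ generators. By Burnside's basis theorem, the restrictions indexed by some set $\Lambda_i$ with $|\Lambda_i|\le r$ already generate this character group. Define
\[
f(z)=\prod_{i=0}^{c-2}\ \prod_{\lambda\in\Lambda_i}\bigl\langle\Phi_{i,\lambda}(z),\,\Phi_{i,\lambda}(x)\bigr\rangle .
\]
Then $\deg f\le k-1$ and $f(x)\ne0$.

\emph{Step 3 (if $f(gx)\ne0$, then $g$ normalizes $Q_0$).}
We descend from $Q_{c-1}$. Suppose that $g$ normalizes $Q_{i+1}$, and let $a\in Q_{i+1}$ and $\lambda\in\Lambda_i$. The vectors $\Phi_{i,\lambda}(x)$ and $g\Phi_{i,\lambda}(x)$ are eigenvectors of the unitary operator $a$, with eigenvalues $\theta_{i,\lambda}(a)$ and $\theta_{i,\lambda}(g^{-1}ag)$. They are not orthogonal, because $f(gx)\ne0$, so the eigenvalues coincide. Thus the commutator $a^{-1}g^{-1}ag\in Q_{i+1}\cap G'$ is killed by all the chosen characters, and it lies in $Q_i$. Taking $a\in Q_i$ shows that $g$ normalizes $Q_i$.

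\emph{Step 4 (transfer to $y$).}
By Step~3, for each $h\in Q_0$ the coordinates of $f(z)(hz-z)$ vanish on $Gx$. They have degree at most $k$, so by Lemma~\ref{lem:equations} they vanish on $Gy$. The same lemma gives $y'\in Gy$ with $f(y')\ne0$, and then $Q_0$ fixes $y'$. Interchanging $x$ and $y$, we find that the Sylow $p$-subgroups of $\Sym(x)$ and $\Sym(y)$ are conjugate. Since $G$ is the direct product of its Sylow subgroups, the conjugating element can be taken in $P$. The product of these elements over all $p$ conjugates $\Sym(x)$ to $\Sym(y)$.

\emph{Step 5 (equality).}
The group $\Dm{2^c}$ has class $c$ and cyclic commutator subgroup, and $\Rs(\Dm{2^c})\ge2^c$ by Proposition~\ref{prop:lower}(i). This settles $r=1$.

For $c=2$, let $A$ be the group of even sign changes of $\R^{2r+2}$. Group the coordinates into $r+1$ pairs, let $\tau$ swap the two coordinates in every pair, and put $G=A\langle\tau\rangle$. Then $G'$ consists of the maps that negate an even number of pairs. It is central and has rank $r$. Take $x=(1,1,\ldots,1)$ and $y=(-1,1,\ldots,1)$. In an $A$-invariant monomial all exponents have the same parity, so they are all even if the degree is less than $2r+2$. Hence $x$ and $y$ agree below order $2r+2$. The element $\tau$ fixes $x$, and its conjugates have the form $t\tau$ with $t\in G'$. None of them fixes $y$, since $t$ would have to negate exactly one pair. Thus $\Rs(G)\ge2r+2$.
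\end{proof}

\subsection{Proof of Corollary~\ref{cor:heisenberg}}

\begin{proof}
The commutator subgroup is the group of scalars $\mu_n$, so Theorem~\ref{thm:nilpotent} gives $\Rs(G)\le4$. Invariance under $\mu_n$ forces every monomial of an invariant of degree less than $n$ to have equal degrees in $z$ and $\bar z$. Hence, for $x\ne0$, the infinitely many signals $e^{\mathrm i\phi}x$ agree below order $n$, and orbits are not separated. Since $n\ge4$ and $\C^n$ is irreducible, the invariants of degree at most $3$ are spanned by $1$ and $\|z\|^2$. A standard basis vector has a nontrivial stabilizer and a generic unit vector does not, so these two signals are $4$-confusable.
\end{proof}

\section{Proofs for Section~\ref{sec:general}}

\subsection{Facts about Hilbert functions and curves}

For a set $Z\subset\C^d$, let $P_j(Z)$ be the space of restrictions to $Z$ of polynomials of degree at most $j$. For $1\le a\le j+1$, put
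\[
T(a,j)=\sum_{i=0}^j\min\{i+1,a\}=a\Bigl(j+1-\frac{a-1}2\Bigr).
\]
Let $S=\C[z_0,\ldots,z_d]$, let $\mathfrak a\subset S$ be a homogeneous ideal, and write $c_i=\dim(S/\mathfrak a)_i$. We use the following special cases of two classical theorems, for $j\ge1$; see~\cite[Theorems 2.6 and 2.11, Remark 4.4]{migliore}.
\begin{description}[itemsep=1pt,topsep=2pt]
\item[Macaulay.] If $c_j\le j$, then $c_{j+1}\le c_j$.
\item[Gotzmann.] If $\mathfrak a$ is generated in degrees at most $j$, and $c_{j+1}=c_j\le j$, then $c_i=c_j$ for all $i\ge j$.
\end{description}
We also use three standard facts about a curve $\cC\subset\C^d$ of degree $e$.
\begin{enumerate}[label=(F\arabic*),itemsep=1pt,topsep=2pt]
\item It is the common zero set of polynomials of degree at most $e$.
\item It has at most $e(e-1)/2$ singular points. If it is irreducible, its geometric genus is at most $(e-1)(e-2)/2$.
\item For $j\ge e-1$, we have $\dim P_j(\cC)\ge T(e,j)$.
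\end{enumerate}
The first two follow from the case of plane curves by general projections. For the third, a general hyperplane section consists of $e$ distinct points, which impose at least $\min\{i+1,e\}$ conditions on forms of degree $i$. Hence $\dim P_i(\cC)-\dim P_{i-1}(\cC)\ge\min\{i+1,e\}$.

\subsection{Proof of Proposition~\ref{prop:curve}}\label{app:curve}

\begin{proof}
Put $h(i)=\dim P_i(X)$ and $c_i=h(i)-h(i-1)$, with $c_0=1$. For $i\le k$ we also have $h(i)=\dim P_i(Y)$, and so $h(i)\le N$. Embed $\C^d$ in $\mathbb P^d$ as the chart $z_0=1$, and let $I\subset S$ be the homogeneous ideal of $X$. A linear form $\ell$ that vanishes nowhere on $X$ is a nonzerodivisor on $S/I$, so
\begin{equation}\label{eq:reduction}
c_i=\dim\bigl(S/(I,\ell)\bigr)_i .
\end{equation}
By Macaulay's theorem, the sequence $(c_i)$ is nonincreasing from any index $i$ with $c_i\le i$. Therefore $c_i\ge\min\{i+1,c_j\}$ for $i\le j$. Summing gives, for $1\le a\le j+1$,
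\begin{equation}\label{eq:growth}
c_j\ge a\quad\Longrightarrow\quad h(j)\ge T(a,j).
\end{equation}

\emph{Step 1 ($c_i\ge1$ for $i\le k$).}
Suppose that $c_i=0$ for some $i\le k$. Then all later differences vanish, so $h(i-1)=|X|$. Each $v\in X$ then has a polynomial $f_v$ of degree at most $i-1$ that restricts to the indicator function of $v$ on $X$. The equations
\[
\sum_{v\in X}f_v(z)=1,\qquad f_v(z)(z-v)=0\quad(v\in X)
\]
have degree at most $k$ and hold on $X$. Hence they hold on $Y$, which forces $Y\subseteq X$. This is impossible for distinct orbits.

\emph{Step 2 (two equal consecutive differences).}
Let $u=\lfloor k/8\rfloor$. If $c_{k-2u}\ge u+1$, then~\eqref{eq:growth} gives
\[
N\ge(u+1)\Bigl(k+1-\frac{5u}2\Bigr)\ge\frac{k+1}8\cdot\frac{11(k+1)}{16}\ge\frac{539}{512}N,
\]
which is absurd. Thus $c_{k-2u}\le u\le k-2u$. By Macaulay's theorem and Step~1,
\begin{equation}\label{eq:tail}
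u\ge c_{k-2u}\ge c_{k-2u+1}\ge\cdots\ge c_k\ge1 .
\end{equation}
In particular $u\ge1$. The $u+1$ numbers $c_{k-u},\ldots,c_k$ take at most $u$ values. So there is an index $j$ with $k-u\le j<k$ and $c_j=c_{j+1}=:\delta$, where $1\le\delta\le u$. Note that $j\ge7u$.

\emph{Step 3 (the curve).}
Let $J$ be the ideal generated by the forms of degree at most $j$ in $I$, and let $\ell$ be as in~\eqref{eq:reduction}. The algebra $S/(J,\ell)$ has dimension $\delta$ in degree $j$. In degree $j+1$, its dimension is at least $c_{j+1}=\delta$ because $J\subseteq I$, and at most $\delta$ by Macaulay's theorem. By Gotzmann's theorem, it has dimension $\delta$ in all higher degrees.

Consequently, every hyperplane that avoids $X$ meets the zero set of $J$ in at least one and at most $\delta$ points. This applies to a general hyperplane and to the hyperplane at infinity. So the zero set has dimension one, and none of its one-dimensional components lies at infinity. Let $\cC$ be the affine part of the union of these components. It is a curve of degree $e$, with $1\le e\le\delta\le u$.

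The curve is invariant under $G$ and under conjugation, because $J$ is. Every polynomial of degree at most $j$ that vanishes on $X$, or equivalently on $Y$, vanishes on $\cC$. As $X$ lies on a sphere centered at the origin, this proves (i). Moreover,
\begin{equation}\label{eq:T}
T(e,j)\ge e\Bigl(k+1-\frac{3u}2\Bigr)\ge\frac{13}{16}\,e\,(k+1)>6eu .
\end{equation}
Since $N\ge h(j)\ge T(e,j)$ by~\eqref{eq:growth}, this proves (iii).

\emph{Step 4 (both orbits lie on the curve).}
If $X\not\subset\cC$, then $X\cap\cC=\varnothing$ by invariance. By (F1), a general polynomial $F$ of degree at most $e$ that vanishes on $\cC$ has no zero on $X$. By Step~3, there is a well-defined surjection $P_j(X)\to P_j(\cC)$ that sends the restriction of a polynomial to its restriction. Its kernel contains $F\cdot P_{j-e}(X)$, which has dimension $h(j-e)$. Using (F3), the inequality $j-e\ge k-2u$, and~\eqref{eq:tail}, we obtain
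\[
T(e,j)\le\dim P_j(\cC)\le h(j)-h(j-e)=c_{j-e+1}+\cdots+c_j\le eu .
\]
This contradicts~\eqref{eq:T}. Hence $X\subset\cC$. The argument uses only degrees at most $k$, so it also gives $Y\subset\cC$.

\emph{Step 5 (smoothness and transitivity).}
The singular locus of $\cC$ is $G$-invariant, and by (F2) it has fewer than $e^2$ points. Each orbit has at least $N>6e^2$ points, so both avoid it.

The components that meet $X$ form a curve of degree at most $e\le j$ that contains $X$. Its equations of degree at most $e$ vanish on $X$, and hence on $\cC$. By (F1), this curve is all of $\cC$. Thus every component meets $X$, and each point of $X$ lies on exactly one component. Since $G$ is transitive on $X$, (ii) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

\begin{proof}
Put $k=\lfloor(R-1)/2\rfloor$, so that $2k+1\le R\le2(k+1)$. The orbits $X=Gx$ and $Y=Gy$ are distinct. By Lemma~\ref{lem:equations} they satisfy the hypotheses of Proposition~\ref{prop:curve}. Let $\cC$ be the resulting curve, of degree $e$. It has $t$ components, each of degree $e_1=e/t$.

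Let $\cC_1$ be the component through $x$, and move $y$ within its orbit so that $y\in\cC_1$. Let $L$ be the subgroup that preserves $\cC_1$, let $K$ be the subgroup that fixes $\cC_1$ pointwise, and put $\Gamma=L/K$. A smooth point lies on only one component. Hence $L$ contains both stabilizers, and the sets $X\cap\cC_1=\Gamma x$ and $Y\cap\cC_1=\Gamma y$ have $|X|/t$ and $|Y|/t$ points. Proposition~\ref{prop:curve}(iii) gives
\begin{equation}\label{eq:many}
\min\{|\Gamma x|,|\Gamma y|\}\ \ge\ \frac{13}{16}\,e_1(k+1)\ >\ 6e\,e_1\ \ge\ 6e_1^2 .
\end{equation}

\emph{Step 1 (the component is rational).}
Let $\gamma:U\to\cC_1$ be the normalization. Then $U$ is a compact Riemann surface of genus $g_0$ with $s$ punctures, where $1\le s\le e_1$. The punctures lie over the points at infinity of $\cC_1$. By (F2),
\[
2g_0-2+s\le e_1(e_1-3)+e_1<e_1^2 .
\]
The action of $\Gamma$ lifts to a faithful holomorphic action on $U$. Let $U/\Gamma$ have genus $g_1$ and $s_1\ge1$ punctures, and let $m_1,m_2,\ldots\ge2$ be the ramification indices over its branch points. The Riemann--Hurwitz formula reads
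\[
2g_0-2+s=|\Gamma|\Bigl(2g_1-2+s_1+\sum_i\bigl(1-m_i^{-1}\bigr)\Bigr).
\]
The integer $2g_1-2+s_1$ is at least $-1$. So if the expression in parentheses is positive, it is at least $-1+\frac12+\frac23=\frac16$. That would give $|\Gamma|<6e_1^2$, contrary to~\eqref{eq:many}. Hence $2g_0-2+s\le0$, which means that $U$ is the Riemann sphere with one or two punctures.

\emph{Step 2 (the real structure).}
Complex conjugation preserves $\cC$ and fixes $x$, so it preserves $\cC_1$. It lifts to an antiholomorphic involution $\iota$ of the Riemann sphere that permutes the punctures. By Proposition~\ref{prop:curve}(i), the points at infinity of $\cC$ satisfy $z_1^2+\cdots+z_d^2=0$, so none of them is real. Therefore $\iota$ fixes no puncture. There are thus two punctures, and $\iota$ swaps them.

The smooth real points $x$ and $y$ have unique preimages $w_x$ and $w_y$ in $U$, and $\iota$ fixes both. Choose a coordinate $w$ in which the punctures are $0$ and $\infty$ and $w_x=1$. Then $\iota(w)=1/\bar w$, and $|w_y|=1$. The map $\gamma$ is regular on $\C\setminus\{0\}$ and satisfies $\overline{\gamma(w)}=\gamma(1/\bar w)$. It therefore has the form~\eqref{eq:laurent} for some $b\ge1$. A general hyperplane pulls back to $2b$ points and $\gamma$ is birational, so $e_1=2b$.

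\emph{Step 3 (a dihedral section).}
Every automorphism of $\C\setminus\{0\}$ has the form $w\mapsto\zeta w^{\pm1}$. The elements of $\Gamma$ commute with $\iota$, so for them $|\zeta|=1$. Thus $\Gamma$ is a finite group of rotations and reflections of the unit circle.

The groups $\Sym(x)$ and $\Sym(y)$ are the preimages in $L$ of the stabilizers of $w_x$ and $w_y$ in $\Gamma$. They are not both equal to $K$, because they are not conjugate. A nontrivial rotation fixes no point of the circle, so one of $w_x,w_y$ is fixed by a reflection in $\Gamma$. Interchanging $x$ and $y$ and rotating the coordinate if necessary, we may assume that this point is $w_x=1$. Then
\[
\Gamma=\{w\mapsto\zeta w^{\pm1}:\zeta\in\mu_n\}\cong\Dm{n}
\]
for some $n\le\nu(G)$, and $|\Gamma x|=n$. Since $e_1=2b$ and $R\le2(k+1)$, inequality~\eqref{eq:many} gives
\begin{equation}\label{eq:n}
n\ge\frac{13}{16}\,bR\qquad\text{and}\qquad n>e .
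\end{equation}
This proves all the assertions except $R\le\nu(G)$. If $b\ge2$, that also follows, since then $n>R$.

\emph{Step 4 (the exact bound when $b=1$).}
Now $\gamma(w)=v_0+vw+\bar vw^{-1}$, where $v=v_1\ne0$ has $v^{\mathsf T}v=0$. In particular, $v$ and $\bar v$ are linearly independent. Let $A$ be the subgroup of all $g\in G$ such that $gv=\lambda(g)v$ for a scalar $\lambda(g)$. Then $\lambda(A)=\mu_{n'}$ for some $n'$. An element of $L$ that acts as $w\mapsto\zeta w$ multiplies $v$ by $\zeta$, so $n$ divides $n'$.

Each $g\in A$ is real, so it multiplies $\bar v$ by $\lambda(g)^{-1}$. An element of $L$ that acts as $w\mapsto1/w$ swaps $v$ and $\bar v$. Together, these elements generate a subgroup of $G$ that acts on $\mathrm{span}(v,\bar v)$ as $\Dm{n'}$. Hence $n'\le\nu(G)$. If $n'>n$, then $n'\ge2n>R$ by~\eqref{eq:n}, and we are done.

Suppose finally that $n'=n$. The lines $\C gv$, for $g\in G$, are points at infinity of $\cC$, so there are at most $e<n$ of them. A suitable product of $n$ linear forms is therefore a homogeneous polynomial $F$ of degree $n$ that satisfies $F(v)=1$ and vanishes on all of these lines other than $\C v$. Consider the invariant
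\[
f(z)=\sum_{g\in G}F(gz).
\]
The Laurent polynomial $f(\gamma(w))$ has exponents between $-n$ and $n$, and it is invariant under $\Gamma$. Its coefficient of $w^n$ is
\[
\sum_{g\in G}F(gv)=\sum_{g\in A}\lambda(g)^n=|A| .
\]
Hence $f(\gamma(w))=|A|(w^n+w^{-n})+\beta$ for some constant $\beta$. Since $y\notin Gx$, we have $w_y^n\ne1$. As $|w_y|=1$, it follows that $f(y)\ne f(x)$. The invariant $f$ has degree $n$, and $x$ and $y$ agree below order $R$. Therefore $R\le n\le\nu(G)$.
\end{proof}

\end{document}
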